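# Self-regularization of kernel estimators of continuous DPPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous determinantal point processes (DPPs) can be fitted nonparametrically by maximizing a trace-penalized likelihood over positive operators on an RKHS. The rank of the fitted operator measures the size of the model, and it caps the number of points that the fitted process can produce. The representer theorem bounds this rank by the total number of data and quadrature points, while experiments suggest that it is much lower. In this paper, we determine how large it can be. For translation-invariant kernels with a spectral density, there is a dichotomy. If the kernel is infinitely differentiable, the rank of every stationary point is bounded in terms of the size $k$ of the largest sample and the penalty $\lambda$, however many samples are used. Otherwise, it can grow like the square root of the number of samples. For the Gaussian kernel in dimension $d$ and small $\lambda$, the worst-case rank has exact order $\big(k+\log(1/\lambda)/\log\log(1/\lambda)\big)^d$.

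## 1 Introduction

DPPs are point processes whose correlation functions are minors of a kernel [Macchi, 1975]. They serve as models of repulsion in spatial statistics [Lavancier et al., 2015] and of diversity in machine learning [Kulesza and Taskar, 2012]. Fanuel and Bardenet [2021] showed how to learn a continuous DPP without a parametric model. Their estimator minimizes a negative log-likelihood plus $\lambda\operatorname{Tr}A$ over positive operators $A$ on a reproducing kernel Hilbert space (RKHS).

Their representer theorem bounds the rank of the estimator by the number of observed points plus the number of points used to approximate a Fredholm determinant. They observe a low rank numerically, and attribute it to the trace penalty. Yet a bound on the trace does not bound the rank. We therefore ask: *does the rank of the estimator keep growing with the amount of data, and if not, what is it?*

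Our first contribution is to characterize the kernels for which the rank stays bounded. We then treat the Gaussian kernel used by Fanuel and Bardenet, for which we prove matching upper and lower bounds, with the exact leading constant as $\lambda\to0$. In particular, $s$ independent DPP samples and a polynomially small penalty give an estimator of rank $O((\log s/\log\log s)^d)$. The objective is nonconvex, so we prove these bounds for all its stationary points.

Notation is collected in Section 1.1. Section 2 presents the estimator and earlier work. General kernels are treated in Section 3, and the Gaussian kernel in Section 4. Proofs are in the Supplementary Material.

### 1.1 Notation and background

**Sets.** The set $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior, and $\mu$ is its uniform probability measure. The real RKHS $\mathcal H$ has a continuous, strictly positive definite kernel $k_{\mathcal H}$ and feature map $\phi$. We put $\kappa=\sup_x\|\phi(x)\|$. For a finite $\mathcal C\subset\mathcal X$, let $V(\mathcal C)=\operatorname{span}\{\phi(x):x\in\mathcal C\}$, and define
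$$\mathcal U_k=\{u:\ \|u\|=1,\ u\in V(\mathcal C)\text{ for some }\mathcal C\text{ with }|\mathcal C|\le k\}.$$

**Operators and matrices.** The positive semi-definite trace-class operators form the cone $\mathcal S_+(\mathcal H)$. Projectors are orthogonal, $T^+$ is the pseudo-inverse of $T$, and $uu^*$ is the operator $g\mapsto\langle u,g\rangle u$. Matrices are in bold. The product $z\cdot x=\sum_i z_ix_i$ is bilinear, also for complex vectors.

## 2 Penalized likelihood and its stationary points

**The estimator.** An operator $A\in\mathcal S_+(\mathcal H)$ defines the likelihood kernel $\mathsf a(x,y)=\langle\phi(x),A\phi(y)\rangle$. The associated DPP gives a configuration $\mathcal C$ a density proportional to $\det[\mathsf a(x,y)]_{x,y\in\mathcal C}$. It therefore never has more than $\operatorname{rank}A$ points.

Let $\nu$ be a probability measure on $\mathcal X$, and let $Q=Q_\nu=\int\phi(x)\phi(x)^*\,\mathrm d\nu(x)$, so that $\operatorname{Tr}Q\le\kappa^2$. Given finite, possibly empty, samples $\mathcal C_1,\dots,\mathcal C_s\subset\mathcal X$ and $\lambda>0$, we minimize
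$$F(A)=-\frac1s\sum_{\ell=1}^s\log\det[\mathsf a(x,y)]_{x,y\in\mathcal C_\ell}+\log\det(\mathbb I+Q^{1/2}AQ^{1/2})+\lambda\operatorname{Tr}A .$$
When $\nu$ is the empirical measure of $n$ quadrature points, this is the problem of Fanuel and Bardenet. When $\nu=\mu$, it is the same problem with the exact Fredholm determinant.

**Stationary points.** Let $\Pi_\ell$ be the projector onto $V(\mathcal C_\ell)$. Where $F$ is finite, its gradient is $\nabla F(A)=\lambda\mathbb I+Q_A-M$, with
$$Q_A=Q^{1/2}(\mathbb I+Q^{1/2}AQ^{1/2})^{-1}Q^{1/2},\qquad M=\frac1s\sum_\ell M_\ell,\qquad M_\ell=(\Pi_\ell A\Pi_\ell)^+ .$$
We call $A$ *stationary* if $F(A)<\infty$, $\nabla F(A)\succeq0$ and $\nabla F(A)A=0$.

**Proposition 1** (Bounds valid for every kernel). *Assume that $|\mathcal C_\ell|\le k$ for all $\ell$.*

1. *$F$ has a global minimizer, and every local minimizer is stationary. If the regularized Picard iteration of Fanuel and Bardenet converges from a positive definite initialization, its limit is stationary.*
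2. *Every stationary point satisfies $\max_\ell|\mathcal C_\ell|\le\operatorname{rank}A\le\sum_\ell|\mathcal C_\ell|$.*
3. *Some global minimizer has rank at most $(k+1)\sqrt s$.*

The proof is in Section B.1. The low-rank observation of Fanuel and Bardenet was made with $s=1$. In that case, the rank is exactly the number of observed points. To study many samples, we define
$$r(k,\lambda,\nu)=\sup\operatorname{rank}A,$$
where the supremum runs over all $s$, all data sets whose samples have at most $k$ points, and all their stationary points.

**Previous work on the size of likelihood maximizers.** The only rank bound we know of for this estimator comes from the representer theorem of Marteau-Ferey et al. [2020], and is linear in $s$ and $n$. Part 3 above adapts the argument of Barvinok [1995] and Pataki [1998] for semidefinite programs.

For finite DPPs, low rank or other structure is usually imposed [Gartrell et al., 2017; Dupuy and Bach, 2018; Kawashima and Hino, 2026]. The relation between sample cardinality and the rank of the unpenalized maximizer is raised by Grigorescu et al. [2022]. The risk bounds of Baraud [2013, 2026] for continuous DPPs concern other estimators.

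The closest result in spirit is about mixtures. The nonparametric maximum likelihood estimator of a mixing measure has at most $s$ atoms [Lindsay, 1983]. Polyanskiy and Wu [2020] reduced this to $O(\log s)$ for univariate Gaussian mixtures with subgaussian data, and called the effect self-regularization. We borrow their idea of studying the first-order optimality condition. They count zeros of an analytic function of one variable, whereas we count eigenvalues of $M$, which can be done in any dimension.

## 3 A dichotomy for the rank

The operator $M$ is a positive combination of operators $uu^*$ with $u\in\mathcal U_k$. Stationarity bounds it from above, and forces it to be at least $\lambda$ on the range of $A$. The rank is thus governed by the size of $\mathcal U_k$.

**Theorem 2** (Bounded rank or square-root growth). *Let $k\ge1$ and $\lambda>0$.*

1. *If $\mathcal U_k$ is relatively compact in $\mathcal H$, then $\sup_\nu r(k,\lambda,\nu)<\infty$.*
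2. *Otherwise, for each $N\ge3$, there are $s=\binom N2$ samples of at most $4k$ points such that, for every $\nu$, every stationary point has rank at least $N>\sqrt{2s}$.*

**Corollary 3** (Translation-invariant kernels). *Let $k_{\mathcal H}(x,y)=\psi(x-y)$, where $\psi(x)=\int e^{\mathrm i\omega\cdot x}\Lambda(\omega)\,\mathrm d\omega$ and $\Lambda\ge0$ is integrable. Then $\mathcal U_k$ is relatively compact if and only if $\psi\in C^{2k-2}$. When this fails, samples of $2k-1$ points suffice in Theorem 2. In particular, $r(k,\lambda,\nu)$ is finite for all $k$ if and only if $\psi\in C^\infty$.*

Both results are proved in Section B.2. We make two comments. First, the order $\sqrt s$ cannot be improved, by Proposition 1. Second, the trace penalty alone does not keep the rank low. With the Laplace kernel, samples of three points can force a rank of order $\sqrt s$, however large $\lambda$ is.

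## 4 Sharp guarantees for the Gaussian kernel

Let $k_{\mathcal H}(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$, and let $\mathcal X$ lie in a ball of radius $\rho\sigma$. Define $L_\lambda>1$ by
$$L_\lambda^{L_\lambda}=1+\frac1\lambda,\qquad\text{so that}\qquad L_\lambda\sim\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\quad\text{as }\lambda\to0 .$$
The constants in $\lesssim$ and $\asymp$ depend only on $\mathcal X$ and $\sigma$.

**Theorem 4** (Upper bound). *Let $t\ge1$ be an integer such that*
$$\theta:=\frac{t^2}{30\rho^2(t+k+d)}\ge4\qquad\text{and}\qquad\theta^{\,t}>\frac1\lambda+\binom{k+d-1}{d}.$$
*Then $r(k,\lambda,\nu)\le\binom{k+t+d-1}{d}$ for every $\nu$. In particular, $r(k,\lambda,\nu)\lesssim(k+L_\lambda)^d$.*

**Theorem 5** (Matching lower bound). *Assume that $\|Q_\nu-Q_\mu\|_{op}\le\lambda/2$. For all $k\ge2$ and $\lambda>0$,*
$$r(k,\lambda,\nu)\asymp(k+L_\lambda)^d .$$
*For fixed $k\ge2$, and uniformly over such $\nu$,*
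$$r(k,\lambda,\nu)\sim L_\lambda^d/d!\qquad\text{as }\lambda\to0 .$$

The proofs are in Sections B.3 and B.4. Three remarks help to interpret these results.

First, the assumption of Theorem 5 holds for $\nu=\mu$. It also holds on the high-probability event of Fanuel and Bardenet [2021, Theorem 1], under their condition $\lambda\ge2c_n$.

Second, $L_\lambda^d/d!$ is asymptotically the number of eigenvalues of $Q_\mu$ above $\lambda$. In the worst case, the trace penalty thus retains as many dimensions as a hard spectral cutoff at $\lambda$.

Third, for fixed $\lambda$ one can take $t=O(\sqrt k)$. In dimension one, a largest sample of $k$ points therefore gives a rank between $k$ and $k+O(\sqrt k)$. In higher dimension, the order $k^d$ is reached by samples that lie on pairs of small ellipses.

**Corollary 6** (Independent samples). *Let $\mathcal C_1,\mathcal C_2,\dots$ be i.i.d. from any DPP with a positive trace-class correlation operator $\mathsf K$, and let $\gamma>0$. Almost surely, as $s\to\infty$, all stationary points for all $\lambda\ge s^{-\gamma}$ and all $\nu$ have rank $O\big((\log s/\log\log s)^d\big)$.*

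No smoothness of the true process is needed. The proof is at the end of Section B.3.

## 5 Discussion

With a smooth kernel, the estimator selects a model whose size barely depends on the amount of data. One may therefore optimize over factorized operators with the rank of Theorem 4 without losing any minimizer. The same fact calls for care in cross-validation, since a held-out sample with more than $\operatorname{rank}A$ points has zero likelihood.

Our analysis has three limitations. First, the lower bounds are worst-case, and typical DPP samples may give a smaller rank. Second, the bounds concern exact stationary points. The Picard iterates have full rank, and we neither bound nor measure how fast their superfluous eigenvalues decay. Third, if $\psi$ is $C^{2k-2}$ but not $C^{2k}$, Corollary 3 leaves the sample sizes from $k+1$ to $2k$ undecided.

---

# Supplementary Material

**Roadmap.** Section A contains one tool for upper bounds and two for lower bounds. Section B proves the results of the main text. The lower bounds impose only open conditions on the data, so a small displacement makes the samples pairwise disjoint if desired.

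## A Useful technical results

In this section, samples have at most $k$ points and $\bar k$ is their average size. We repeatedly use the identities
$$M_\ell A\Pi_\ell=\Pi_\ell,\qquad M_\ell AM_\ell=M_\ell,\qquad\operatorname{Tr}(M_\ell A)=|\mathcal C_\ell|.\tag{1}$$

**Lemma 7** (Consequences of stationarity). *If $A$ is stationary, then:*

- *(a) $M\preceq\lambda\mathbb I+Q$, and hence $\|M_\ell\|_{op}\le s(\lambda+\kappa^2)$;*
- *(b) $\langle g,Mg\rangle\ge\lambda\|g\|^2$ for all $g$ in the range of $A$;*
- *(c) $\lambda\operatorname{Tr}A+\operatorname{Tr}(Q_AA)=\bar k$.*

*Proof.* We have $0\preceq Q_A\preceq Q$, so (a) follows from $\nabla F(A)\succeq0$. The identity $MA=(\lambda\mathbb I+Q_A)A$ gives (b), and its trace gives (c). ∎

**Lemma 8** (A rank bound). *Let $E,E'$ be finite-rank projectors such that $\|(\mathbb I-E')u\|\le\varepsilon\|Eu\|$ for all $u\in\mathcal U_k$. If $\varepsilon^2(\operatorname{rank}E+\kappa^2/\lambda)<1$, then $r(k,\lambda,\nu)\le\operatorname{rank}E'$.*

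*Proof.* Let $A$ be stationary. Diagonalizing each $M_\ell$ gives $M=\sum_iw_iu_iu_i^*$, with $w_i\ge0$ and $u_i\in\mathcal U_k$. If $\operatorname{rank}A>\operatorname{rank}E'$, the range of $A$ contains a unit vector $g$ with $E'g=0$. Lemma 7 then gives the contradiction
$$\lambda\le\sum_iw_i\langle g,(\mathbb I-E')u_i\rangle^2\le\varepsilon^2\operatorname{Tr}(EM)\le\varepsilon^2(\lambda\operatorname{rank}E+\kappa^2)<\lambda.\qquad∎$$

The next lemma concerns directions that are nearly orthogonal and nearly invisible to $Q$. If the data contain every pair of them, each contributes to the rank.

**Lemma 9** (Forcing a large rank). *Let $u_1,\dots,u_N\in\mathcal H$ have an invertible Gram matrix $\mathbf G$. Let $P$ project onto their span, and put $\eta=\sup_x\|P\phi(x)\|$. Let $\mathcal J_1,\dots,\mathcal J_s\subset\{1,\dots,N\}$ have at most $k$ elements each, and let $P_\ell$ project onto $\operatorname{span}\{u_i:i\in\mathcal J_\ell\}$. Let $p_{ij}$ be the fraction of these sets that contain both $i$ and $j$.*

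*Assume that all $p_{ij}$ are positive, that $p_{ii}=p$ for all $i$, and that*
$$\max_i\sum_j\frac p{p_{ij}}\big|(\mathbf G^{-1}-\mathbf I)_{ij}\big|\le\frac16,\qquad\kappa\eta\le\frac{\lambda}{8N^2k^3s^3}.\tag{2}$$
*Then there is $\varepsilon_0=\varepsilon_0(N,s,k,\lambda,\kappa)>0$ with the following property. If $\varepsilon:=\max_\ell\|\Pi_\ell P-P_\ell\|_{op}<\varepsilon_0$, then for every $\nu$, every stationary point has rank at least $N$.*

*Proof.* **Step 1: a reference solution.** We construct $A_0\succeq0$, with range equal to that of $P$, such that
$$\frac1s\sum_\ell M^0_\ell=\lambda P,\qquad\text{where }M_\ell^0=(P_\ell A_0P_\ell)^+.\tag{3}$$
Parametrize $A_0$ by $\mathbf X^0=[\langle u_i,A_0u_j\rangle]=(p/\lambda)(\mathbf I-\mathbf H)$. A subscript $\ell$ on a matrix denotes its principal submatrix on $\mathcal J_\ell$. We have
$$M^0_\ell=\sum_{i,j\in\mathcal J_\ell}\big((\mathbf X_\ell^0)^{-1}\big)_{ij}u_iu_j^*,\qquad P=\sum_{i,j}(\mathbf G^{-1})_{ij}u_iu_j^* .$$
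After expanding the inverses in Neumann series, (3) reads
$$\mathbf H_{ij}=\frac p{p_{ij}}(\mathbf G^{-1}-\mathbf I)_{ij}-\frac1{sp_{ij}}\sum_{\ell:\,i,j\in\mathcal J_\ell}\ \sum_{m\ge2}(\mathbf H_\ell^m)_{ij}.$$

Consider the symmetric matrices $\mathbf H$ whose absolute row sums are at most $1/4$. We have $|(\mathbf H_\ell^m)_{ij}|\le(|\mathbf H|^m)_{ij}$, with $|\mathbf H|$ taken entrywise. The right-hand side above is thus symmetric, continuous in $\mathbf H$, and has absolute row sums at most $1/6+\sum_{m\ge2}4^{-m}=1/4$. Brouwer's theorem provides a solution. Since $p\ge1/s$,
$$\mathbf X^0\succeq\frac3{4s\lambda}\mathbf I.\tag{4}$$
Let $\bar q\le k$ be the average size of the $\mathcal J_\ell$. By (3), $\lambda\operatorname{Tr}A_0=\bar q$ and $\|M_\ell^0\|_{op}\le s\lambda$.

**Step 2: comparison with a stationary point $A$.** By Lemma 7 and Step 1, the constants in $O(\cdot)$ below depend only on $N,s,k,\lambda,\kappa$. The definition of $\varepsilon$ gives
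$$P\Pi_\ell=\Pi_\ell P+O(\varepsilon),\qquad\Pi_\ell P_\ell=P_\ell+O(\varepsilon).$$
Combining these with (1), we get
$$M_\ell AP_\ell=P_\ell+O(\varepsilon),\qquad\operatorname{Tr}(PM_\ell A)=\operatorname{Tr}(PM_\ell A\Pi_\ell)+O(\varepsilon)=|\mathcal J_\ell|+O(\varepsilon).\tag{5}$$

Put $\delta_\ell=\|A^{1/2}(M_\ell-M_\ell^0)A_0^{1/2}\|_{HS}^2$. Expanding the square and using (1), also for $A_0$, gives
$$\delta_\ell=\operatorname{Tr}(M_\ell A_0)+\operatorname{Tr}(M^0_\ell A)-2\operatorname{Tr}(A_0M_\ell AM_\ell^0).$$
By (5), the last trace is $|\mathcal J_\ell|+O(\varepsilon)$. Averaging and using (3),
$$\frac1s\sum_\ell\delta_\ell=\operatorname{Tr}(MA_0)+\lambda\operatorname{Tr}(PA)-2\bar q+O(\varepsilon).$$

Now $\|Q^{1/2}P\|_{op}\le\eta\le\kappa$, and both $A$ and $A_0$ have trace at most $k/\lambda$. Lemma 7(a) gives $\operatorname{Tr}(MA_0)\le\bar q+\kappa\eta k/\lambda$. Stationarity and (5) give
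$$\lambda\operatorname{Tr}(PA)=\operatorname{Tr}(PMA)-\operatorname{Tr}(PQ_AA)\le\bar q+\kappa\eta k/\lambda+O(\varepsilon).$$
By (2), it follows that $\delta_\ell\le(2Nks)^{-2}+O(\varepsilon)$ for each $\ell$.

**Step 3: conclusion.** By (5) and $M^0_\ell A_0P_\ell=P_\ell$,
$$P_\ell A(M_\ell-M^0_\ell)A_0P_\ell=P_\ell(A_0-A)P_\ell+O(\varepsilon).$$
The left-hand side has norm at most $(k/\lambda)\sqrt{\delta_\ell}$. Hence
$$\|P_\ell(A-A_0)P_\ell\|_{op}\le\frac1{2Ns\lambda}+O(\sqrt\varepsilon).$$
Since $p_{ij}\le p$, condition (2) implies $\|u_i\|^2\le6/5$. Every pair $i,j$ lies in some $\mathcal J_\ell$, so the matrix $\mathbf X=[\langle u_i,Au_j\rangle]$ satisfies
$$\|\mathbf X-\mathbf X^0\|_{op}\le\frac3{5s\lambda}+O(\sqrt\varepsilon).$$
By (4), $\mathbf X$ is invertible for small $\varepsilon$. ∎

**Lemma 10** (A lower bound from the spectrum of $Q$). *Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $Q$, and let $R\ge2$ satisfy $\tau_R>0$. There is a data set of pairs and empty samples for which every stationary point satisfies*
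$$\frac1{\operatorname{rank}A}\le\frac1R+\frac{2\lambda}{\tau_R}.$$

*Proof.* Put $D_A(x,y)=\mathsf a(x,x)\mathsf a(y,y)-\mathsf a(x,y)^2$. If $A$ has rank $r$, the Cauchy–Schwarz inequality gives
$$\iint D_A\,\mathrm d\nu\,\mathrm d\nu=(\operatorname{Tr}QA)^2-\operatorname{Tr}\big((QA)^2\big)\le(1-1/r)(\operatorname{Tr}QA)^2 .$$
Let $A_0=\sum_{i\le R}\tau_i^{-1}e_ie_i^*$, where the $e_i$ are orthonormal eigenvectors of $Q$. Draw $s'$ independent pairs $(x_\ell,y_\ell)$ with density $D_{A_0}/(R^2-R)$ with respect to $\nu\otimes\nu$.

We have $D_A(x,y)=\langle w,(A\otimes A)w\rangle$, where $w=(\phi(x)\otimes\phi(y)-\phi(y)\otimes\phi(x))/\sqrt2$. The random operator $ww^*/D_{A_0}$ is integrable in Hilbert–Schmidt norm, and $\|A\otimes A\|_{HS}\le(\operatorname{Tr}A)^2$. Given $\delta\in(0,1/2)$, the law of large numbers thus lets us fix pairs such that, for all $A$ at once,
$$Y:=\frac1{s'}\sum_{\ell\le s'}\frac{D_A}{D_{A_0}}(x_\ell,y_\ell)\le\frac{(1-1/r)(\operatorname{Tr}QA)^2+\delta(\lambda\operatorname{Tr}A)^2}{R^2-R}.\tag{6}$$

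Add empty samples until $\bar k=2s'/s\le\delta$, and let $A$ be stationary. Denote by $\alpha_i$ the eigenvalues of $Q^{1/2}AQ^{1/2}$. Lemma 7(c) gives $\lambda\operatorname{Tr}A\le\bar k$ and $\sum_i\alpha_i/(1+\alpha_i)\le\bar k$. The latter implies $\operatorname{Tr}QA\le\bar k/(1-\delta)$.

For each pair, the arithmetic–geometric mean inequality gives $\operatorname{Tr}(M_\ell A_0)\ge2(D_{A_0}/D_A)^{1/2}(x_\ell,y_\ell)$. By Jensen's inequality and Lemma 7(a),
$$\bar k\,Y^{-1/2}\le\operatorname{Tr}(MA_0)\le R(1+\lambda/\tau_R).$$
Together with (6), this yields
$$(1-1/R)(1+\lambda/\tau_R)^{-2}\le(1-1/r)(1-\delta)^{-2}+\delta .$$
The left-hand side is strictly larger than $1-1/R-2\lambda/\tau_R$, so a small enough $\delta$ gives the claim. ∎

## B Deferred proofs

### B.1 Proof of Proposition 1

**Part 1.** The determinant of sample $\ell$ is at most $(\kappa^2\operatorname{Tr}A)^{|\mathcal C_\ell|}$. A minimizing sequence is thus bounded in trace, and has a weak-* convergent subsequence. Along it, the values $\mathsf a(x,y)$ converge. Since $Q$ is compact, $Q^{1/2}AQ^{1/2}$ converges in trace norm. The trace is lower semicontinuous, so the limit is a minimizer.

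At a local minimizer, the directions $gg^*$ and $\pm A$ give $\nabla F(A)\succeq0$ and $\operatorname{Tr}(\nabla F(A)A)=0$. Hence $\nabla F(A)A=0$.

The Picard iteration acts on the span of the data and quadrature features, and $\nabla F=\lambda\mathbb I$ on the orthogonal complement. On this span, with $\Gamma=M-Q_A$, the iteration reads
$$A_{t+1}+\lambda A_{t+1}^2=A_t+A_t\Gamma_tA_t .$$
Wherever $F$ is finite, $\mathbb I+A^{1/2}\Gamma A^{1/2}\succeq(\mathbb I+A^{1/2}QA^{1/2})^{-1}\succ0$. So $\mathbb I+A\Gamma$ is invertible, and the iterates stay positive definite. Inverting both sides gives
$$A_{t+1}^{-1}-A_t^{-1}=\lambda(\mathbb I+\lambda A_{t+1})^{-1}-\Gamma_t(\mathbb I+A_t\Gamma_t)^{-1}.$$

Suppose that $A_t\to A$. The sequence $F(A_t)$ is nonincreasing [Fanuel and Bardenet, 2021, Theorem 3], so $F(A)<\infty$ and the right-hand side has a limit $Z$. Then $A_t^{-1}/t\to Z$, which gives $Z\succeq0$ and $AZ=ZA=0$. Finally,
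$$\nabla F(A)=\lambda\mathbb I-\Gamma=(\mathbb I+\lambda A)Z(\mathbb I+A\Gamma)=Z.$$

**Part 2.** The lower bound holds because $F(A)<\infty$. By Lemma 7(b), $M$ is injective on the range of $A$, which gives the upper bound.

**Part 3.** Take a global minimizer $A$ of least rank $r$. If $r(r+1)>sk(k+1)$, a dimension count gives a nonzero symmetric $H$, supported on the range of $A$, with $\Pi_\ell H\Pi_\ell=0$ for all $\ell$. On the interval where $A+tH\succeq0$, the function $t\mapsto F(A+tH)$ is concave and has an interior minimum, so it is constant. This interval has a finite endpoint, where the rank drops. That contradicts the choice of $A$. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Take finite-rank projectors that increase to $\mathbb I$. If $\mathcal U_k$ is relatively compact, they converge uniformly on it. Choose $E$ among them with $\|Eu\|\ge1/2$ on $\mathcal U_k$, and then $E'$ with $\|(\mathbb I-E')u\|$ uniformly small. Lemma 8 gives part 1.

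Otherwise, $\mathcal U_k$ contains a separated, weakly convergent sequence. Its normalized consecutive differences are unit vectors $u_a\in V(\mathcal D_a)$, with $|\mathcal D_a|\le2k$, that tend weakly to zero. Fix a small $\delta>0$. Since $\phi(\mathcal X)$ is compact, we can pass to a subsequence such that, for all $a$,
$$\sup_x|u_a(x)|\le\delta,\qquad\sum_{b\ne a}|\langle u_a,u_b\rangle|\le\delta .$$

Let $\Pi_{ab}$ project onto $V(\mathcal D_a\cup\mathcal D_b)$. Since $\sum_cu_cu_c^*\preceq2\mathbb I$, we have $\sum_c\|\Pi_{ab}u_c\|^2\le8k$. Choose $N$ indices uniformly among the first $T$. The expected sum of $\|\Pi_{ab}u_c\|^2$ over distinct chosen $a,b,c$ is at most $8kN^3/(T-2)$. For large $T$, some choice therefore has $\|\Pi_{ab}u_c\|\le\delta$ for all such triples.

Take as samples the sets $\mathcal D_a\cup\mathcal D_b$, for all pairs of chosen indices, with $\mathcal J_\ell=\{a,b\}$. In the notation of Lemma 9, $p/p_{ij}\le N$ and $\mathbf G=\mathbf I+O(\delta)$. Moreover, $\eta$ and $\varepsilon$ are $O(\sqrt N\delta)$. The lemma applies once $\delta$ is small. ∎

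*Proof of Corollary 3.* The map $\sum_lc_l\phi(x_l)\mapsto f(\omega)=\sum_lc_le^{\mathrm i\omega\cdot x_l}$ is an isometry into $L^2(\Lambda)$. We use the classical fact that $\psi\in C^{2k-2}$ if and only if $\int\|\omega\|^{2k-2}\Lambda<\infty$.

Assume that this integral is finite. Take a nonzero $f$ with at most $k$ terms, and rescale it so that $\max_{|\alpha|<k}|\sum_lc_lx_l^\alpha|=1$. This is possible because polynomials of degree less than $k$ interpolate on any $k$ points.

Write $\omega=tz$, with $t\ge0$ and $z\in\mathbb C^d$ of unit norm. In $f(\omega)$, we may replace $y\mapsto e^{\mathrm ity}$ by its Newton interpolation polynomial at the nodes $z\cdot x_l$. By the Hermite–Genocchi formula, its divided differences of order $j$ are at most $t^je^{c\|\operatorname{Im}\omega\|}/j!$, where $c=\sup_{\mathcal X}\|x\|$. Hence
$$|f(\omega)|\le C(1+\|\omega\|)^{k-1}e^{c\|\operatorname{Im}\omega\|},\qquad C=C(k,\mathcal X).$$

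By Montel's theorem, any sequence of such functions has a locally uniformly convergent subsequence. The limit is entire, and it is nonzero because of the normalization of its derivatives at $0$. It is therefore nonzero in $L^2(\Lambda)$. By dominated convergence, the subsequence also converges in $L^2(\Lambda)$, and so do the corresponding unit vectors. Thus $\mathcal U_k$ is relatively compact.

Assume now that the integral is infinite, say $\int\omega_1^{2k-2}\Lambda=\infty$. For an interior point $x_0$ and small $h$, consider
$$f_h(\omega)=e^{\mathrm i\omega\cdot x_0}\big((e^{\mathrm ih\omega_1}-1)/h\big)^{k-1}.$$
These functions have $k$ terms and are locally uniformly bounded. Their norms tend to infinity as $h\to0$, by Fatou's lemma. After normalization, they give a weakly null sequence in $\mathcal U_k$, which is therefore not relatively compact. This sequence can be used directly in the previous proof. All its supports contain $x_0$, so the samples have at most $2k-1$ points. ∎

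### B.3 Proofs of Theorem 4 and Corollary 6

After rescaling and translating, $\sigma=1$ and $\|x\|\le\rho$ on $\mathcal X$. We identify $\mathcal H$ with the orthogonal sum of the spaces of symmetric tensors of degree $j\ge0$, through
$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}} .\tag{7}$$
The space of degree $j$ has dimension $n_j=\binom{j+d-1}{d-1}$. We write $u^{(j)}$ for the component of $u$ in it.

*Proof of Theorem 4.* We bound the high-degree components of $u\in\mathcal U_k$ by its first $k$ components. The interpolation device is classical for exponential sums; see Tijdeman [1971].

Write $u=\sum_{l\le k}c_le^{\|x_l\|^2/2}\phi(x_l)$. For a unit vector $z\in\mathbb C^d$, put $y_l=z\cdot x_l$ and $m_j(z)=\sum_lc_ly_l^j$. If $z$ is uniform on the complex sphere, the covariance of $z^{\otimes j}$ is $1/n_j$ times the identity on symmetric tensors. Hence
$$\mathbb E|m_j(z)|^2=j!\,\|u^{(j)}\|^2/n_j .$$

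For $j\ge k$, the Newton interpolant of $y^j$ at $y_1,\dots,y_k$ is
$$\sum_{i<k}h_{j-i}(y_1,\dots,y_{i+1})\prod_{l\le i}(y-y_l).$$
Here $h_{j-i}$ is the complete symmetric polynomial, which has $\binom ji$ monomials. Since $|y_l|\le\rho$, the coefficient of $y^a$ has modulus at most $\rho^{j-a}\sum_i\binom ji\binom ia\le\binom ja(2\rho)^{j-a}$. Therefore
$$|m_j|\le\sum_{a<k}\binom ja(2\rho)^{j-a}|m_a|.$$
We take $L^2$ norms in $z$ and use $j!\,n_j/(a!\,n_a)\le(j+d)^{j-a}$. This gives
$$\|u^{(j)}\|\le\sum_{a<k}\frac{(2\rho\sqrt{j+d})^{j-a}}{(j-a)!}\,\|u^{(a)}\| .$$

Let $j\ge k+t$ and $b=j-a$, so that $b>t$. The coefficient above is at most
$$\big(2e\rho\sqrt{b+k+d}/b\big)^b\le\theta^{-b/2},$$
because $(b+k+d)/b^2$ decreases in $b$ and $4e^2<30$. Let $E$ and $E'$ project onto the degrees below $k$ and below $k+t$. Young's convolution inequality and $\theta\ge4$ give
$$\|(\mathbb I-E')u\|\le\sum_{b>t}\theta^{-b/2}\,\|Eu\|\le\theta^{-t/2}\|Eu\| .$$
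Lemma 8 with $\kappa=1$ proves the first claim.

For the second claim, take $t=\lceil C(k+L_\lambda)\rceil$ with $C=C(\rho,d)$ large. Then $\theta\ge\sqrt t\ge4$, and $t^{t/2}$ exceeds both $2/\lambda$ and $2(k+d)^d$. ∎

*Proof of Corollary 6.* By Hadamard's inequality,
$$\mathbb P(|\mathcal C_1|\ge j)\le\mathbb E\binom{|\mathcal C_1|}{j}\le(\operatorname{Tr}\mathsf K)^j/j!.$$
For $j=\lceil3\log s/\log\log s\rceil$, this is at most $s^{-3+o(1)}$. By a union bound and the Borel–Cantelli lemma, eventually $\max_{\ell\le s}|\mathcal C_\ell|\le j$. Moreover, $L_\lambda=O(\log s/\log\log s)$. Theorem 4 concludes. ∎

### B.4 Proof of Theorem 5

We keep $\sigma=1$ and move the origin to an interior point of $\mathcal X$, enlarging $\rho$ if needed. By (7), a Poisson tail bound gives
$$\sum_{i\ge j}\|\phi(x)^{(i)}\|^2\le\rho^{2j}/j!\qquad\text{for all }x\in\mathcal X.\tag{8}$$

**Dependence on $\lambda$.** Let $D\ge1$ and $R=\binom{D+d}d$. For a polynomial $q=\sum_{|\alpha|\le D}q_\alpha x^\alpha$, the function $g=qe^{-\|x\|^2/2}$ satisfies
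$$\|g\|^2=\sum_\alpha\alpha!\,q_\alpha^2\le D!\,e^{O(D)}\int g^2\,\mathrm d\mu .$$
To see this, expand $q$ in Legendre polynomials on a cube inside $\mathcal X$. Their coefficients grow at most exponentially in the degree. By the min–max principle, $\tau_R(Q_\mu)\ge e^{-O(D)}/D!$. Conversely, (8) gives $\tau_{R+1}(Q_\mu)\le e^{O(D)}/D!$. These two bounds justify the eigenvalue count in Section 4.

Fix $\epsilon\in(0,1)$, take $D=\lfloor(1-\epsilon)L_\lambda\rfloor$, and let $\lambda\to0$. Since $\tau_R(Q)\ge\tau_R(Q_\mu)-\lambda/2$,
$$\lambda/\tau_R(Q)\le e^{O(L_\lambda)}L_\lambda^{-\epsilon L_\lambda}=o(1/R).$$
Lemma 10 gives $r(2,\lambda,\nu)\ge(1-o(1))R$. For fixed $k$ and small $\lambda$, Theorem 4 applies with $t=\lceil(1+\epsilon)L_\lambda\rceil$. Since $\epsilon$ is arbitrary, $r(k,\lambda,\nu)\sim L_\lambda^d/d!$. As $r\ge1$, we also obtain $r(k,\lambda,\nu)\gtrsim L_\lambda^d$ for all $k\ge2$ and $\lambda>0$.

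**Dependence on $k$.** It remains to prove that $r\gtrsim k^d$. For $d=1$, this follows from Proposition 1. Let $d\ge2$ and $J=\lfloor(k-2)/4\rfloor$. We may assume that $J$ exceeds both $5L_\lambda$ and a large constant, since otherwise $k\lesssim L_\lambda$. In particular, $\lambda\ge J^{-J/5}$.

**Step 1: shrinking a configuration.** For a finite $\mathcal P\subset\mathbb R^d$, define
$$\mathcal N_j=\Big\{c\in\mathbb R^{\mathcal P}:\sum_xc_xx^{\otimes i}=0\text{ for all }i<j\Big\},\qquad V^j=\Big\{\sum_xc_xx^{\otimes j}:c\in\mathcal N_j\Big\}.$$
The sum $\bigoplus_jV^j$ is the least space of de Boor and Ron [1990], which is known to describe flat limits of the Gaussian kernel [Schaback, 2005]. Since $V^j\cong\mathcal N_j/\mathcal N_{j+1}$, it has dimension $|\mathcal P|$. For $c\in\mathcal N_j$, as $h\to0$,
$$h^{-j}\sum_xc_xe^{h^2\|x\|^2/2}\phi(hx)\longrightarrow\frac1{\sqrt{j!}}\sum_xc_xx^{\otimes j}.$$
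Apply this to a basis adapted to the filtration $(\mathcal N_j)$. The limits are linearly independent, so the projector onto $V(h\mathcal P)$ converges in norm to the projector onto $\bigoplus_jV^j$.

**Step 2: points on two ellipses.** Let $w=e^{2\pi\mathrm i/(2J+1)}$. For $\zeta\in\mathbb C^d$, let $\mathcal P_\zeta$ consist of the real points
$$x_l=w^l\zeta+w^{-l}\bar\zeta,\qquad0\le l\le2J.$$
For $j\le J$, the sum $\sum_lw^{-jl}x_l^{\otimes i}$ vanishes when $i<j$, and equals $(2J+1)\zeta^{\otimes j}$ when $i=j$.

Take $\mathcal P=\mathcal P_\zeta\cup\mathcal P_{\zeta'}$, where no two of the vectors $(\xi_1,\dots,\xi_4)=(\zeta,\bar\zeta,\zeta',\bar\zeta')$ are parallel. We claim that the complexification of $V^j$ is
$$V^j_{\mathbb C}=\operatorname{span}\{\xi_1^{\otimes j},\dots,\xi_4^{\otimes j}\}\qquad\text{for }18\le j\le J.\tag{9}$$

The inclusion $\supset$ was just shown for all $j\le J$. The four tensors are independent for $j\ge3$, since a product of $j$ linear forms can vanish on any three of the $\xi_i$ and not on the fourth. The degrees $4,\dots,J$ thus account for $4J-12$ of at most $4J+2$ dimensions. Equality in (9) must therefore hold for at least one of the fifteen degrees $4,\dots,18$.

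Suppose that equality holds in degree $j-1\ge4$, with $j\le J$, and let $T\in V^j_{\mathbb C}$. Contracting $T$ with a vector $y$ replaces $c_x$ by $(y\cdot x)c_x$, and so gives an element of $V_{\mathbb C}^{j-1}$. Hence $T=\sum_iv_i\otimes\xi_i^{\otimes(j-1)}$ for some vectors $v_i$. By the symmetry of $T$,
$$\sum_i(v_i\otimes\xi_i-\xi_i\otimes v_i)\otimes\xi_i^{\otimes(j-2)}=0 .$$
Independence forces each $v_i$ to be parallel to $\xi_i$. This proves (9) by induction.

**Step 3: many nearly orthogonal directions.** The complex projective space of $\mathbb C^d$ has real dimension $2d-2$. For unit vectors, $|\zeta\cdot\bar\zeta'|$ is the cosine of their distance in that space. The vector $\zeta_0=(1,\mathrm i,0,\dots,0)/\sqrt2$ satisfies $\zeta_0\cdot\zeta_0=0$.

Place a regular grid with $m$ points per axis in a small bi-Lipschitz chart around $\zeta_0$. Index it by $a\in(\mathbb Z/m\mathbb Z)^{2d-2}$, and let $|a-b|$ be the graph distance on this discrete torus. This distance is at most the $\ell^1$ distance between grid indices. We obtain unit vectors with
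$$|\zeta_a\cdot\zeta_b|\le\tfrac12,\qquad|\zeta_a\cdot\bar\zeta_b|\le e^{-c|a-b|^2/m^2},\qquad c=c(d)>0 .$$

Set $m=\lfloor\sqrt J/K\rfloor$ for a constant $K$ chosen below. Let $u_1,\dots,u_N$ list the vectors $\sqrt2\operatorname{Re}\zeta_a^{\otimes j}$ and $\sqrt2\operatorname{Im}\zeta_a^{\otimes j}$, for all $a$ and all $J/2\le j\le J$. Then $N\asymp Jm^{2d-2}$. Write $a(i)$ for the grid index of $u_i$.

Vectors of different degrees are orthogonal. Within one degree, an entry of $\mathbf G-\mathbf I$ between grid indices $a$ and $b$ has modulus at most
$$\mathbf 1_{a\ne b}\,e^{-cK^2|a-b|^2/2}+2^{-J/2}.$$
The norm $\|\mathbf Y\|_*=\max_i\sum_{i'}2^{|a(i)-a(i')|}|\mathbf Y_{ii'}|$ is submultiplicative, and
$$\|\mathbf G-\mathbf I\|_*\le2\sum_{b\ne0}2^{|b|}e^{-cK^2|b|^2/2}+2m^{2d-2}\,2^{dm}\,2^{-J/2}.$$
Choose $K=K(d)$ large, and then $J$ large, so that this is at most $3^{2-2d}/12$. The Neumann series gives
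$$\|\mathbf G^{-1}-\mathbf I\|_*\le3^{2-2d}/6.\tag{10}$$

**Step 4: the data.** For each pair $a\ne b$, include $2^{dm-|a-b|}$ copies of the sample $h(\mathcal P_{\zeta_a}\cup\mathcal P_{\zeta_b})$. It has at most $4J+2\le k$ points. Associate with it the set $\mathcal J_\ell=\{i:a(i)\in\{a,b\}\}$. We check the assumptions of Lemma 9.

- By the symmetry of the torus, $p_{ii}$ does not depend on $i$.
- Since $\sum_b2^{-|b|}\le3^{2d-2}$, we have $p/p_{ii'}\le3^{2d-2}\,2^{|a(i)-a(i')|}$. With (10), this gives the first condition in (2).
- By (8), $\eta\le e^{O(J)}J^{-J/4}$. Moreover, $N^2k^3s^3=e^{O(\sqrt J)}$ and $\lambda\ge J^{-J/5}$. The second condition in (2) thus holds for large $J$.
- By Step 1 and (9), $\Pi_\ell P\to P_\ell$ in norm as $h\to0$.

For small $h$, the samples lie in $\mathcal X$ and every stationary point has rank at least $N\gtrsim k^d$. Together with Theorem 4, this completes the proof. ∎
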